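# On the Polynomial-Time Kolmogorov Complexity of Binary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein bounded the expected length of the shortest classifier consistent with a noisy sample by the conditional entropy of the labels plus the complexity of the model. His classifiers come with no bound on running time. We prove such a bound for polynomial-time classifiers, with no hardness assumption, advice or shared randomness. The error term is logarithmic when the labels have linear entropy, and polylogarithmic in general. The logarithmic bound holds for each individual sample whose labels have linear Kolmogorov complexity given the instances. It extends to classifiers with a prescribed number of errors, and attains the rate-distortion function under label noise.

## 1 Introduction

Occam's razor asks for a short classifier that fits a sample $(x,y)$ of $n$ labelled $d$-bit strings. Suppose the labels are drawn independently from a model $p$. Epstein [Eps22a] showed that the expected length of the shortest consistent classifier lies between $\mathcal H(\mathcal Y|\mathcal X)$ and $\mathcal H(\mathcal Y|\mathcal X)+\mathbf K(p)$, up to a logarithmic term. So a classifier pays for the noise in the labels and almost nothing for the instances, although it sees only one instance at a time.

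The classifier in that proof performs an exhaustive search whenever it is evaluated. We ask whether the same length can be reached by a classifier that runs quickly. For biased labels, the best unconditional result we know exceeds the entropy by about $n^{3/4}$ bits [HHV+24]. We reduce the excess to $O(\log nd)$.

Let $\Gamma^t(x,y)$ be the length of the shortest consistent classifier that runs in time $t$. Let $\Gamma_e^t(x,y)$ be the same quantity when $e$ errors are allowed. The model is a program of length $\|p\|$ that computes label probabilities in time $T$, and $t$ is a fixed polynomial in $n$, $d$ and $T$.

**Theorem.** *Fix $\epsilon>0$.*

1. *Every sample with $\mathbf K(y|x,p)\ge\epsilon n$ satisfies*
$$\Gamma^t(x,y)\le-\log p(y|x)+\|p\|+O(\log nd).$$
2. *If the labels are drawn from $p$ and have entropy at least $\epsilon n$ for each list of instances, then*
$$\mathcal H(\mathcal Y|\mathcal X)\le\mathbf E[\Gamma^t(\mathcal X,\mathcal Y)]\le\mathcal H(\mathcal Y|\mathcal X)+\|p\|+O(\log nd).$$
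*Without the entropy condition, the last term is polylogarithmic.*
3. *If the labels of a fixed polynomial-time classifier are flipped at a constant rate $\eta\le1/2$, and $e\le(\eta-\epsilon)n$, then*
$$\mathbf E[\Gamma^t_e(\mathcal X,\mathcal Y)]=n\big(\mathcal H(\eta)-\mathcal H(e/n)\big)+O(\log nd).$$

Part 1 assumes nothing about how the sample was produced. For every list of instances, it covers all but $2^{\epsilon n}$ labelings. Part 3 answers, for random label noise, the question about classifiers with small error raised in [Eps22a].

The proof has two steps. We first build a classifier of the right length that needs about $\sqrt n$ random bits. We then avoid storing those bits by extracting them from the description of a classifier for about $n^{2/3}$ of the examples. If the extraction failed, the labels of those examples would be compressible. The smaller classifier is built in the same way, so the logarithmic losses form a geometric series.

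## 2 Related Work

Short consistent hypotheses generalize [BEHW87]. Manoj and Srebro [MS23] used this to analyze the shortest program that interpolates noisy data. They fit any sample with $k$ positive labels in $n\mathcal H(k/n)+O(\log nd)$ bits. Their generator is found by exhaustive search, and they remark that they know no explicit one. Part 1, applied to the constant model $k/n$, gives a polynomial-time generator with this seed length for all but $2^{\epsilon n}$ labelings of each list of instances.

Harel et al. [HHV+24] gave an explicit construction for all labelings, with excess $(\log\binom nk)^{3/4}\operatorname{polylog}n+\operatorname{poly}(d)$. Their classifiers are threshold networks of constant depth, which we do not require. For all labelings our excess is $O(n^{1/3}\log^4n+\log nd)$.

A family of functions that fits every sample is a universal set [NSS95], or a lopsided universal set if the labels are biased [FLPS16, BR25]. These constructions may take time exponential in $n$. For unbiased labels and $e=0$ the problem is linear, and linear extractors give polylogarithmic excess in polynomial time (see [Che09, GS12]). A biased label is not a linear constraint, so that method does not apply here. The seed encoding of [LSWZ25] has small excess, but it assumes free random bits and success probabilities known to the decoder.

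With errors allowed, the problem contains lossy source coding. Random codes have logarithmic redundancy [ZYW97], and polar codes reach the rate-distortion function efficiently to first order [KU10]. Part 3 gives logarithmic redundancy with a uniform polynomial-time decoder. We do not give an efficient encoder.

### Algorithmic Information Theory

The bound of [Eps22a] is a form of the theorem that sets of large measure have simple members [EL11]. Time-bounded forms are known under unproved hardness assumptions [AF09, AIKS16, Eps22b]. We remove the assumption for the sets that arise from samples with complex labels.

Several ingredients are borrowed. Hashing to shorten descriptions is due to Sipser [Sip83], and a tree with one hash function per level is due to Nisan [Nis92]. Taking random bits from the input appears in [GW02, GH10]. Letting one block supply the seed for the next is the method of block-source extraction [NZ96], and chained bits-back coding reuses compressed data in a similar way [TBB19]. In our setting the decoder never sees the sample, so it must extract the seed from the classifier itself.

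## 3 Conventions

Let $\Sigma=\{0,1\}$, and let $\|u\|$ be the length of a string $u$. Logarithms are in base 2. The *density* of $V\subseteq\Sigma^M$ is $2^{-M}|V|$. We write $\mathcal H$ for entropy, and $\mathcal H(\eta)$ for the entropy of a bit with mean $\eta$. Fix a universal prefix-free machine that simulates other machines with polynomial slowdown, and let $\mathbf K(y|z)$ be the associated complexity. Let $\mathbf K_e(y|z)$ be the minimum of $\mathbf K(y'|z)$ over $y'$ within Hamming distance $e$ of $y$.

A *sample* is a list $x$ of $n\ge2$ distinct strings in $\Sigma^d$, with labels $y\in\Sigma^n$. A *classifier* is a program that outputs a bit on every auxiliary input in $\Sigma^d$. For $0\le e\le n$, let $\Gamma_e(x,y)$ be the least length of a classifier with at most $e$ errors on the sample. In $\Gamma_e^t$ the classifier must halt within $t$ steps. The subscript is omitted when $e=0$.

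A *model* is a program $p$ that, on each $a\in\Sigma^d$, outputs a rational $p(1|a)\in[0,1]$ within $T$ steps. Put $p(0|a)=1-p(1|a)$ and $p(y|x)=\prod_ip(y_i|x_i)$. Let $p_e(y|x)$ be the sum of $p(y'|x)$ over $y'$ within distance $e$ of $y$. Throughout, $t$ is a sufficiently large fixed power of $ndT$.

We use the following published facts.

**Fact 1** [Dar64]. A sum of $m$ independent bits, with mean $\beta$, has a most likely value in $\{\lfloor\beta\rfloor,\lceil\beta\rceil\}$. This value therefore has probability at least $1/(m+1)$.

**Fact 2** [GUV09]. For $M\ge2B$ there is a uniformly polynomial-time map $\mathrm{Ext}:\Sigma^M\times\Sigma^{O(\log M)}\to\Sigma^B$ with the following property. If $u$ has min-entropy at least $2B$, and $\sigma$ is uniform and independent of $u$, then $\mathrm{Ext}(u,\sigma)$ is within statistical distance $1/4$ of uniform.

Consequently, if $G\subseteq\Sigma^B$ has density at least $1/2$, then fewer than $2^{2B}$ strings $u\in\Sigma^M$ have $\mathrm{Ext}(u,\sigma)\notin G$ for all $\sigma$. For $M<2B$ we take $\mathrm{Ext}$ to be constant, and this consequence is trivial.

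**Fact 3.** The least common multiple of $1,\dots,N$ is at least $2^{N-1}$ [Nai82]. The field with $2^f$ elements can be constructed deterministically in time polynomial in $f$ [Sho90].

## 4 Results

We work with samples whose instances and probabilities have been shortened.

**Definition 1.** Let $\ell\ge2$ and $w=\ell+2$. An *$\ell$-table* $S$ consists of $m\ge1$ rows $(a_i,q_i,y_i)$ and an integer *budget* $0\le e\le m$. The *addresses* are integers $0\le a_1<\dots<a_m<2^\ell$. Each $q_i\in(0,1)$ is a multiple of $2^{-w}$, and each $y_i$ is a bit.

- A *rule* maps pairs $(a,q)$ to bits. It *fits* $S$ if it errs on at most $e$ rows.
- The *cost* $c(S)$ is $-\log$ of the probability that independent bits with means $q_i$ differ from $y$ in at most $e$ places. Thus $c(S)\le mw$.
- The unlabelled table $\bar S$ consists of $\ell$ and the pairs $(a_i,q_i)$. We put $\kappa(S)=\mathbf K_e(y|\bar S)$.

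The first lemma uses the modular hashing of [FKS84]. We call its transformation a *reduction*.

**Lemma 1.** *Consider a budget and $m$ rows with distinct addresses below $2^D$, where $D\ge1$, and rational $q_i\in[0,1]$. Let $\ell=\lceil\log(m^2D+2)\rceil$. For some $N\le2^\ell$, the maps*
$$a\mapsto a\bmod N,\qquad q\mapsto2^{-w}\big(1+\lfloor(2^w-2)q\rfloor\big),$$
*followed by sorting, produce an $\ell$-table and increase the cost by at most $1$. If $m\ge4D$, then $2^\ell\le m^3$.*

**Proof.** The product of all positive differences of addresses is at most $2^{m^2D}$. By Fact 3, some $N\le2^\ell$ does not divide it, so the residues are distinct. Rounding multiplies the probability of either label by at least $1-2^{-\ell-1}$. Since $m\le2^\ell$, it multiplies the probability of each labeling by at least $1/2$. Finally, $2^\ell\le2(m^2D+2)\le m^3$ when $m\ge4D$. ∎

Next we divide the budget and the cost among the rows. A *pattern* on a set $I$ of rows specifies which of them are errors. Let $\mu$ be the law of the pattern when the predictions are independent bits with means $q_i$. For numbers $\beta_i$ attached to the rows, write $\beta(I)=\sum_{i\in I}\beta_i$.

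**Lemma 2.** *For every $\ell$-table $S$ there are $\lambda\in[0,2w]$, $\beta_i\in[0,1]$ and $\gamma_i\in[0,w]$ with the following properties.*

*(a) $\sum_i\beta_i\le e$ and $\sum_i\gamma_i\le c(S)$.*

*(b) Let $\nu$ make row $i$ an error independently with probability $\beta_i$. If a pattern $F$ on $I$ has $k$ errors and $\nu(F)>0$, then*
$$\mu(F)=\nu(F)\,2^{-\gamma(I)-\lambda(\beta(I)-k)}.$$

*(c) For nonempty $I$, let $S_I$ be the table with rows $I$ and budget $e_I=\lfloor\beta(I)\rfloor$. Then $c(S_I)\le\gamma(I)+O(\ell)$.*

**Proof.** Let $\pi_i\in[2^{-w},1-2^{-w}]$ be the $\mu$-probability that row $i$ is an error. If $e=0$, take $\lambda=\beta_i=0$ and $\gamma_i=-\log(1-\pi_i)$. All three claims are then immediate.

If $e\ge1$, define $\beta_i$ by
$$\frac{\beta_i}{1-\beta_i}=2^{-\lambda}\frac{\pi_i}{1-\pi_i},$$
where $\lambda\ge0$ is least such that $\sum_i\beta_i\le e$. At $\lambda=2w$ each $\beta_i$ is at most $2^{-w}$, so $\lambda\le2w$. Let $\gamma_i\in[0,w]$ be the Kullback–Leibler divergence of a bit with mean $\beta_i$ from a bit with mean $\pi_i$.

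The quantity $\log(\nu(F)/\mu(F))$ is an affine function of $k$, with slope $-\lambda$ and $\nu$-mean $\gamma(I)$. This proves (b).

Either $\lambda=0$ or $\sum_i\beta_i=e$. So every pattern $F$ on all the rows with at most $e$ errors has $\mu(F)\le2^{-\sum_i\gamma_i}\nu(F)$. Summing over these patterns proves (a).

By Fact 1 and (b), some error count $k\le e_I+1$ on $I$ has $\mu$-probability at least $2^{-\gamma(I)-O(\ell)}$. If $k=e_I+1$, correct the first error of each such pattern. This map is at most $m$-to-one, and it divides the probability of a pattern by at most $2^w$. This proves (c). ∎

The following lemma shortens the members of a set while nearly preserving its density. The randomness needed depends on the number of bits removed, and only logarithmically on the number kept.

**Lemma 3.** *For integers $M>L\ge0$ and $b\ge1$ there is a random map $E:\Sigma^L\to\Sigma^M$, determined by $O(M-L+b+\log M)$ uniform bits and computable in time polynomial in $M+b$, with the following property. If $V\subseteq\Sigma^M$ has density $\delta\ge2^{4b-L}$, then with probability at least $1-2^{2-2b}$ the set $E^{-1}(V)$ has density at least $(1-2^{-b})\delta$.*

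**Proof.** Let $r=M-L$ and $f=r+4b+\lceil\log M\rceil$. Choose $\alpha_0,\alpha_1,\alpha_2$ uniformly in the field with $2^f$ elements. Read each $v\in\Sigma^M$ as a polynomial with binary coefficients. Let $Z$ be the set of $v$ for which the first $r$ bits of $\alpha_1v(\alpha_0)+\alpha_2$ vanish.

The set $Z$ is empty or an affine subspace of dimension at least $L$. If its dimension is $L$, let $E$ be a bijection onto $Z$, found by Gaussian elimination. Otherwise let $E$ be constant.

Each $v$ lies in $Z$ with probability $2^{-r}$. Two distinct strings take the same value at $\alpha_0$ with probability at most $M2^{-f}$. When their values differ, their memberships in $Z$ are independent. So both lie in $Z$ with probability at most $(1+2^{-4b})2^{-2r}$.

It follows that $|V\cap Z|$ has mean $A=\delta2^L\ge2^{4b}$ and variance at most $A+2^{-4b}A^2\le2^{1-4b}A^2$. By Chebyshev's inequality, it is within $2^{-b}A$ of $A$ except with probability $2^{1-2b}$. The same estimate for the set $\Sigma^M$ shows that $Z$ has dimension exactly $L$ except with probability $2^{1-2b}$. ∎

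We now construct a rule of the right length from a short random seed.

**Lemma 4.** *There is an algorithm that evaluates a rule, given integers $\ell,h,e$, a seed of $B=O(\ell^3\sqrt{h+e+1})$ bits and a payload of $h+O(\ell)$ bits. It runs in time polynomial in $\ell+h+e$. For every $\ell$-table $S$ with budget $e$ and $h=\lceil c(S)\rceil$, at least half of the seeds admit a payload whose rule fits $S$.*

**Proof.** *Placing the rows.* Let $J=2\ell+2$. Identify the leaves of a complete binary tree of height $J$ with the field of $2^J$ elements. Send addresses to leaves by a random affine map $\phi$ of this field, and let $I_v$ be the set of rows sent below the node $v$.

The map is injective on the rows with probability at least $7/8$. If $v$ has height $j$, the mean of $\gamma(I_v)$ is at most $2^{j-J}h$. By pairwise independence, the variances at any one height sum to at most $\sum_i\gamma_i^2\le wh$. Apply Markov's inequality to the sum of the squared deviations over all nodes. We obtain a map $\phi$, injective on the rows, with
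$$\gamma(I_v)\le2^{j-J}h+O(\ell\sqrt h)\tag{1}$$
for every $v$ of height $j$. Store $\phi$ in the payload.

Each leaf will hold a $w$-bit integer. On input $(a,q)$, the rule outputs $1$ if the integer at $\phi(a)$ is less than $2^wq$, and $0$ otherwise. Independent uniform integers would give the pattern law $\mu$.

*Discarding rare error counts.* Let $k^*\le e$ be the most likely total number of errors under $\nu$, as in Fact 1. Start with all patterns that have $k^*$ errors. Their $\nu$-mass is at least $1/(m+1)$.

A pattern *uses* the pair $(v,k)$ if it has $k$ errors in $I_v$. There are at most $2^{J+1}(m+1)$ pairs. Put $\theta=2^{-J-2}(m+1)^{-2}$. As long as the remaining patterns that use some pair form a nonempty set of $\nu$-mass below $\theta$, delete that set. Each pair causes at most one deletion, so some patterns survive. Call a pair *live* if a survivor uses it.

For a live pair $(v,k)$, let $A_{v,k}$ be the set of patterns on $I_v$ with $k$ errors that use only live pairs at or below $v$. Put $\delta_{v,k}=\mu(A_{v,k})$. If $v$ has children $v'$ and $v''$, then
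$$\delta_{v,k}=\sum\delta_{v',k'}\,\delta_{v'',k''},\tag{2}$$
where the sum is over live pairs with $k'+k''=k$.

The set $A_{v,k}$ contains the restrictions of the survivors that use $(v,k)$, so $\nu(A_{v,k})\ge\theta$. If $k<\beta(I_v)$, the Chernoff bound gives $\theta\le\exp(-(\beta(I_v)-k)^2/(2\beta(I_v)))$. Hence $\beta(I_v)-k\le O(\sqrt{e\ell})$. By Lemma 2(b) and (1),
$$-\log\delta_{v,k}\le2^{j-J}h+O\big(\ell^2\sqrt{h+e+1}\big).$$
At the root we have $\beta(I_v)-k^*<1$, so $-\log\delta_{v,k^*}\le h+O(\ell)$.

*Expanding the payload.* Let $b=J+1$ and $\Delta=C\ell^2\lceil\sqrt{h+e+1}\rceil$. Put
$$\Lambda_j=\lceil2^{j-J}h\rceil+\Delta\quad(j<J),\qquad\Lambda_J=h+C\ell.$$
For a large absolute constant $C$, every live pair at height $j$ has $\delta_{v,k}\ge2^{4b+1-\Lambda_j}$.

Let $L_0=w$ and $L_j=\min(2L_{j-1},\Lambda_j)$. Choose independent maps $E_j:\Sigma^{L_j}\to\Sigma^{2L_{j-1}}$ by Lemma 3, taking the identity when $L_j=2L_{j-1}$. Since $2L_{j-1}-L_j\le2\Delta+2$, these maps need $O(J\Delta)$ random bits in total. These bits form the seed.

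The rest of the payload is a string of $L_J$ bits, placed at the root. A node of height $j$ applies $E_j$ to its string and passes one half to each child. To evaluate the rule, we follow the path to the leaf $\phi(a)$.

Let $V_{v,k}\subseteq\Sigma^{L_j}$ be the set of strings at $v$ that expand to a pattern in $A_{v,k}$. We claim that, with probability at least $1/2$, every live pair satisfies
$$\operatorname{density}(V_{v,k})\ge(1-2^{-b})^{2^j-1}\delta_{v,k}.\tag{3}$$
At the leaves this is an equality. Suppose it holds at height $j-1$. The set $V_{v,k}$ is the preimage under $E_j$ of the disjoint union of the products $V_{v',k'}\times V_{v'',k''}$. This union depends only on $E_1,\dots,E_{j-1}$. By (2), its density is at least
$$(1-2^{-b})^{2^j-2}\delta_{v,k}\ge\delta_{v,k}/2\ge2^{4b-\Lambda_j}.$$
If $E_j$ is the identity, (3) follows. Otherwise $L_j=\Lambda_j$, and Lemma 3 gives (3) except with probability $2^{2-2b}$. The total failure probability is at most $2^{J+1}(m+1)2^{2-2b}\le1/2$.

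When (3) holds at the root, some payload makes exactly $k^*\le e$ errors. ∎

The next definition lets a description supply its own seeds.

**Definition 2.** An *$\ell$-code* is a sequence of self-delimiting records followed by an end marker. There are three kinds of record.

- A *padding record* holds an arbitrary string.
- A *seeded record* holds an interval of addresses, integers $h,e,M$, a string $\sigma$ and a payload. It defines the rule of Lemma 4 with seed $\mathrm{Ext}(u,\sigma)$, where $u$ consists of the first $M$ bits of the code.
- A *nested record* holds an interval of addresses, optionally the parameters $(\ell',N)$ of a reduction with $\ell'\le\ell$, and another code. Its rule applies the reduction, if there is one, and then evaluates the inner code.

On input $(a,q)$, a code uses the first record whose interval contains $a$, and outputs $0$ if there is none. We require $h,e\le2^{2\ell}$, so evaluation takes time polynomial in $2^\ell$ and the length of the code. The *excess* $\operatorname{ex}(S)$ is the least length of a code that fits $S$, minus $c(S)$.

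A *run* is a nonempty set of consecutive rows. Call a string $u$ *bad for* the run $I$ if no seed $\mathrm{Ext}(u,\sigma)$ admits a payload fitting $S_I$. Let $B_I$ be the seed length in Lemma 4 for $S_I$. Lemmas 2 and 4 and Fact 2 give two observations.

- Fewer than $2^{2B_I}$ strings of each length are bad for $I$. They can be listed, given $S_I$ and the length.
- Suppose a code begins with a string $u$ of length $2^{O(\ell)}$ that is not bad for $I$. Then we can append a record of length at most $\gamma(I)+O(\ell)$ that fits $S_I$.

We measure runs by weights $\omega_i$ of one of two kinds. *Unit weights* are $\omega_i=1$. *Cost weights* are $\omega_i=\gamma_i$, and are used only when $e=0$. Let $W$ be the total weight. In both cases,
$$B_I=O\big(\ell^{3.5}\sqrt{\omega(I)+1}\big),\qquad\mathbf K(y_I|\bar S)\le\omega(I)+O(\ell).\tag{4}$$
For cost weights, the second bound follows from Shannon–Fano coding.

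To *cut* a stretch of rows *at level $s$*, scan it from the left and close a run whenever its weight reaches $s$. Each run has weight at most $s+w$, and all but the last have weight at least $s$.

Paying for a single seed gives a bound for every table.

**Lemma 5.** $\operatorname{ex}(S)\le O\big(\ell^4(W+1)^{1/3}\big)$.

**Proof.** Cut $S$ at level $(W+1)^{2/3}$. There are $O((W+1)^{1/3})$ runs, and by (4) their largest seed length is $B=O(\ell^4(W+1)^{1/3})$. Since there are at most $2^\ell$ runs, some padding record holding $2B+\ell$ bits is bad for none of them. Follow it with one seeded record per run. By Lemma 2(a), this code fits $S$ and has the claimed length. ∎

The following lemma is the main step. When the labels are complex, the padding can be replaced by the code of a small part of the table.

**Lemma 6.** *There is a constant $C$ for which the following holds. Suppose that $0<\rho\le1$, $\kappa(S)\ge\rho W$ and $W\ge C\ell^{21}\rho^{-6}$. Then there is a run $P$ with $\omega(P)\le W^{0.7}$ such that*
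$$\kappa(S')\ge0.99\rho\max\{\omega(P),W^{2/3}\},\qquad\operatorname{ex}(S)\le\operatorname{ex}(S')+O(\ell/\rho^2),$$
*where $S'$ is either $S_P$ or a reduction of $S_P$ with $\ell'\le\ell$.*

**Proof.** Let $\zeta=10^{-3}$. By taking $C$ large, we may assume that $\rho W^{2/3}$ and $\rho^2W$ exceed any prescribed constant multiple of $\ell^{3.5}\sqrt W$.

For a run $I$, write $\kappa(I|z)=\mathbf K_{e_I}(y_I|\bar S,z)$, and write $\kappa(I)$ when $z$ is empty. The budgets of disjoint runs sum to at most $e$. So labelings that meet the budgets of the runs in a partition concatenate to a labeling within distance $e$ of $y$.

*A large complex run.* Cut $S$ at level $\zeta\rho W$, obtaining at most $2/(\zeta\rho)$ runs. Concatenating shortest programs gives $\rho W\le\sum_I\kappa(I)+O(1)$. So some run $Q$ has
$$\kappa(Q)\ge\zeta\rho^2W/2-O(1).\tag{5}$$

*A small run that stays complex given $y_Q$.* Cut the rows outside $Q$ at level $W^{2/3}$, obtaining at most $W^{1/3}+2$ runs. Describe $y_Q$ first, and then describe these runs given $y_Q$. By (4),
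$$\rho W\le\zeta\rho W+\sum_I\kappa(I|y_Q)+O(\ell).$$
So one of these runs, $P$, has
$$\kappa(P|y_Q)\ge(1-2\zeta)\rho W^{2/3}.\tag{6}$$
Its weight is at most $(1+\zeta)W^{2/3}\le W^{0.7}$.

The unlabelled table $\bar S'$ and the reordering of its rows can be computed from $\bar S$ and $O(\ell)$ bits. Hence $\kappa(S')\ge(1-3\zeta)\rho W^{2/3}$, which gives the first claim.

*The code.* Begin with a nested record $u$ for $P$ that holds a shortest code for $S'$. By Lemmas 1 and 2(c),
$$\|u\|\le\gamma(P)+\operatorname{ex}(S')+O(\ell).$$
This is at most $2^{O(\ell)}$ by Lemma 5.

Suppose that $u$ is bad for $Q$. Given $\bar S$ and $y_Q$, we can describe $u$ by the endpoints and budget of $Q$, the length of $u$, and its index among the bad strings. Evaluating $u$ on $P$ then produces a labeling within distance $e_P$ of $y_P$. Therefore
$$\kappa(P|y_Q)\le2B_Q+O(\ell)=O(\ell^{3.5}\sqrt W),$$
contrary to (6). So we can append a seeded record for $Q$. Let $u'$ consist of these two records.

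Cut the remaining rows at level $\zeta\rho^2W/4$, obtaining $O(1/\rho^2)$ runs. For each such run $R$, (4) and (5) give
$$\kappa(Q|y_R)\ge\kappa(Q)-\mathbf K(y_R|\bar S)-O(1)\ge\zeta\rho^2W/4-O(\ell).$$
The string $u'$ determines a labeling of $Q$ within its budget. If $u'$ were bad for $R$, the preceding argument would give $\kappa(Q|y_R)=O(\ell^{3.5}\sqrt W)$, a contradiction. So we can append a seeded record for every $R$, each drawing its seed from $u'$.

By Lemma 2(a), the resulting code fits $S$ and has length at most $c(S)+\operatorname{ex}(S')+O(\ell/\rho^2)$. ∎

We can now bound the complexity of an individual sample. The next theorem is a polynomial-time counterpart of Theorem 1 in [Eps22a], for the clopen set of classifiers with at most $e$ errors.

**Theorem 1.** *Fix $0<\epsilon\le1$. For every sample $(x,y)$, model $p$ and budget $e$,*
$$\Gamma_e^t(x,y)\le-\log p_e(y|x)+\|p\|+r,$$
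*where $r$ can be bounded as follows.*

1. *If $\mathbf K_e(y|x,p)\ge\epsilon n$, then $r=O(\log nd)$.*
2. *If $e=0$ and $\mathbf K(y|x,p)\ge-\epsilon\log p(y|x)-\log n$, then $r=O(\log^{12}nd)$.*
3. *In all cases, $r=O(\log nd+n^{1/3}\log^4n)$.*

*The constants depend only on $\epsilon$ and the universal machine.*

**Proof.** We may assume that $p_e(y|x)>0$. Apply Lemma 1 twice to the rows $(x_i,p(1|x_i),y_i)$. The first reduction has parameter $\ell_1=O(\log nd)$. The second gives an $\ell$-table $S$ with $\ell=O(\log(n\ell_1))$ and $c(S)\le-\log p_e(y|x)+2$. If $n\ge4\ell_1$, then $2^\ell\le n^3$.

A classifier is given by $p$, the two reductions and a shortest code for $S$. It runs in time $t$, because the code has length at most $2^{O(\ell)}$. So we may take $r=\operatorname{ex}(S)+O(\ell_1)$. The two reductions take $O(\ell_1)$ bits to specify, so
$$\kappa(S)\ge\mathbf K_e(y|x,p)-O(\ell_1).\tag{7}$$

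*Part 3.* Use Lemma 5 with unit weights. If $n\ge4\ell_1$, it gives $\operatorname{ex}(S)\le O(n^{1/3}\log^4n)$. If $n=O(\ell_1)$, then $\ell=O(\log\ell_1)$, and it gives $\operatorname{ex}(S)\le O(\ell_1)$.

*Part 1.* We show by induction on $m$ that, for a large constant $A$ and all $0<\rho\le1$, every $\ell$-table with $m$ rows, $2^\ell\le m^3$ and $\kappa(S)\ge\rho m$ satisfies
$$\operatorname{ex}(S)\le A\rho^{-7}\log m.\tag{8}$$
If $m<C\ell^{21}\rho^{-6}$, then $m=O(\rho^{-7})$, because $\ell\le3\log m$. Lemma 5 bounds the excess by $O(m)$, so (8) holds.

Otherwise apply Lemma 6 with unit weights. The run $P$ has $m'\le m^{0.7}$ rows, and
$$m'\ge\kappa(S_P)-O(1)\ge0.99\rho m^{2/3}-O(1)\ge4\ell.$$
So Lemma 1 gives a reduction of $S_P$ with $2^{\ell'}\le(m')^3$. Let $S'$ be this reduction if $\ell'\le\ell$, and $S_P$ otherwise. In either case the induction hypothesis applies to $S'$ with rate $0.99\rho$. Hence
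$$\operatorname{ex}(S)\le A(0.99\rho)^{-7}(0.7\log m)+O(\rho^{-2}\log m)\le(0.76A+O(1))\rho^{-7}\log m.$$
This proves (8) for large $A$.

Return to the table obtained from the sample. The case $n=O(\ell_1/\epsilon)$ was settled in the proof of Part 3. Otherwise $2^\ell\le n^3$, and (7) gives $\kappa(S)\ge\epsilon n/2$. Now (8) gives $\operatorname{ex}(S)\le O(\log n)$.

*Part 2.* Use cost weights, so that $W=c(S)\le2^{2\ell}$. If $W=O(\ell_1/\epsilon)$, Lemma 5 suffices. Otherwise (7) gives $\kappa(S)\ge\epsilon W/2$.

Starting from $\rho=\epsilon/2$, apply Lemma 6 repeatedly, without reductions, until $W<C\ell^{21}\rho^{-6}$. Each step multiplies $\log W$ by at most $0.7$ and multiplies $\rho$ by $0.99$. There are at most $\log_{1/0.7}\ell+O(1)$ steps, so $\rho=\Omega(\ell^{-0.03})$ throughout. The steps contribute $O(\ell^2)$ to the excess. The last table has weight $O(\ell^{22})$, and Lemma 5 bounds its excess by $O(\ell^{12})$. ∎

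For random labels the hypotheses of Theorem 1 rarely fail, and Part 3 controls the cases in which they do. The distribution of the instances need not be computable.

**Theorem 2.** *Fix $0<\epsilon\le1$. Let $(\mathcal X,\mathcal Y)$ be a random sample of size $n$, with conditional law $P(y|x)$, and let $p$ be a model.*

1. *If $P(y|x)=p(y|x)$, then*
$$\mathbf E[\Gamma^t(\mathcal X,\mathcal Y)]\le\mathcal H(\mathcal Y|\mathcal X)+\|p\|+O(\log^{12}nd).$$
*The last term is $O(\log nd)$ if $\mathcal H(\mathcal Y|\mathcal X=x)\ge\epsilon n$ outside a set of $x$ of probability at most $1/n$.*
2. *If $P(y|x)\le2^{-\epsilon n}$ for all $x$ and $y$, then*
$$\mathbf E[\Gamma^t(\mathcal X,\mathcal Y)]\le\mathbf E[-\log p(\mathcal Y|\mathcal X)]+\|p\|+O(\log nd).$$
*Here the labels may be dependent and the model may be wrong.*

**Proof.** By Kraft's inequality, except with probability $1/n$,
$$\mathbf K(\mathcal Y|\mathcal X,p)\ge-\log P(\mathcal Y|\mathcal X)-\log n.\tag{9}$$
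If $P=p$, then (9) implies the hypothesis of Theorem 1(2).

For the logarithmic bound in Part 1, note that for fixed $x$ the variable $-\log p(\mathcal Y|x)$ is a sum of $n$ independent terms of bounded variance. By the entropy condition and Chebyshev's inequality, it is at least $\epsilon n/2$ except with probability $O(1/n)$. In Part 2, $-\log P(\mathcal Y|\mathcal X)\ge\epsilon n$ always holds. In both cases (9) gives $\mathbf K(\mathcal Y|\mathcal X,p)\ge\epsilon n/4$ except with probability $O(1/n)$, so Theorem 1(1) applies.

On the exceptional events use Theorem 1(3). They contribute $O(\log nd)$ to $\mathbf E[r]$. Taking expectations proves all the claims. ∎

When errors are allowed, the entropy is replaced by the rate-distortion function.

**Theorem 3.** *Fix $0<\epsilon\le\eta\le1/2$. Let $g$ be a classifier that runs in time $T$. Let $\mathcal X$ have any distribution, and obtain $\mathcal Y$ by flipping each label $g(\mathcal X_i)$ independently with probability $\eta$. For $0\le e\le(\eta-\epsilon)n$,*
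$$\mathbf E[\Gamma_e^t(\mathcal X,\mathcal Y)]\le n\big(\mathcal H(\eta)-\mathcal H(e/n)\big)+\|g\|+O(\log nd).$$

**Proof.** A classifier can add $g$ to its output modulo $2$, so it suffices to treat $g=0$. Let $\delta=e/n$, and let $\hat\eta$ be the fraction of ones in $y$. Except with probability $O(1/n)$, we have $\delta<\hat\eta<1-\delta$. In that case let $p$ be the constant model $(\hat\eta-\delta)/(1-2\delta)$, which has length $O(\log n)$.

Draw $y'$ from $p$, and independently draw a string $z$ of independent bits with mean $\delta$. The bits of $y'\oplus z$ have mean $\hat\eta$, so $y'\oplus z=y$ with probability $2^{-n\mathcal H(\hat\eta)}$. Conditioned on this event, the bits of $z$ are independent and their sum has mean $e$. By Fact 1, the sum equals $e$ with conditional probability at least $1/(n+1)$. Each $z$ with $e$ ones has probability $2^{-n\mathcal H(\delta)}$. Therefore
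$$-\log p_e(y|x)\le n\big(\mathcal H(\hat\eta)-\mathcal H(\delta)\big)+\log(n+1).$$

A Hamming ball of radius $e$ has at most $2^{n\mathcal H(\delta)}$ points, so
$$\mathbf K_e(y|x,p)\ge\mathbf K(y|x)-n\mathcal H(\delta)-O(\log n).$$
The difference $\mathcal H(\eta)-\mathcal H(\delta)$ is bounded below by a positive constant. By the inequalities of Kraft and Chebyshev, as in Theorem 2, the right side is $\Omega(n)$ except with probability $O(1/n)$. So Theorem 1(1) applies.

On the exceptional events, Theorem 1(3) with the uniform model gives length $O(n+\log d)$. They therefore contribute $O(\log nd)$ to the expectation. Finally, $\mathbf E[\mathcal H(\hat\eta)]\le\mathcal H(\eta)$ by concavity. ∎

The main terms cannot be improved, even by classifiers with unlimited time. The case $e=0$ of the next bound is Theorem 3 of [Eps22a].

**Theorem 4.** *For every random sample of size $n$ and every $e\le n/2$,*
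$$\mathbf E[\Gamma_e^t(\mathcal X,\mathcal Y)]\ge\mathbf E[\Gamma_e(\mathcal X,\mathcal Y)]\ge\mathcal H(\mathcal Y|\mathcal X)-n\mathcal H(e/n).$$

**Proof.** Given $x$, the labels are determined by a shortest classifier and its set of errors. Classifiers form a prefix-free set, so the conditional entropy of the classifier is at most its expected length. There are at most $2^{n\mathcal H(e/n)}$ possible sets of errors. ∎

In the setting of Theorem 3 we have $\mathcal H(\mathcal Y|\mathcal X)=n\mathcal H(\eta)$. Theorems 1–4 thus prove the theorem stated in the introduction.

## 5 Discussion

For a fixed efficient model with linear label entropy, unlimited running time shortens the best classifier by only $O(\log nd)$ bits on average. Two questions remain.

The first is whether the hypothesis of Theorem 1(1) can be removed. The samples it excludes have labelings with short descriptions given the instances, but those descriptions may be slow to decode. For such samples our general bound on the excess is $n^{1/3}$, up to logarithmic terms.

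The second concerns learning. A code can be checked against a sample in polynomial time, so a shortest code can be found with an NP oracle. We do not know whether a classifier with logarithmic excess can be found in polynomial time, even for labels of a fixed bias.
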